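# The Worst-Case List Decoding Region and Radius of Reed-Solomon Codes over Bit Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far any list decoder can improve on the erasure guarantees that Jiang and Narayanan derived for algebraic soft decoding (ASD) of Reed-Solomon (RS) codes. The results are asymptotic in the length $N$ and concern the worst case over generalized RS codes over $GF(2^m)$, binary bases and erasure patterns. Suppose that $a_i$ symbols have $i$ erased bits, with $i$ bounded. ASD is guaranteed to succeed for dimensions up to $\sum_i a_i2^{-i}$. We show that the true threshold is $\min_{\tau\ge1}(\sum_{i<\tau}a_i+2^{-\tau}\sum_{i\ge\tau}a_i)$. At any constant rate gap below it, all lists are at most quasi-polynomial. Above it, lists of size $2^{N^{\Omega(1)}}$ occur. With no bound on the erasures per symbol, the radius for polynomial list size at rate $2^{-\tau}\le R<2^{1-\tau}$ is $\tau(1-R)N/(1-2^{-\tau})$ bits. Thus the ASD radius is optimal exactly when $R\ge1/2$ or $R$ is a power of $1/2$, and just below rate $1/2$ it can be increased by nearly a third. We also bound the radius for constant list size and treat RS coded modulation.

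## I. Introduction

Reed-Solomon (RS) codes over $GF(2^m)$ are usually transmitted as bits, so a channel may erase only part of a symbol. A conventional erasure decoder discards every such symbol. For an $(N,K)$ code, it therefore tolerates only $N-K$ bit erasures in the worst case.

Algebraic soft decoding (ASD) [3], [4] makes use of the surviving bits. Let $a_i$ be the number of symbols with $i$ erased bits. Jiang and Narayanan [1] showed that proportional multiplicities are optimal for ASD, and that they put the transmitted codeword on the list whenever

$$\eta=\sum_i a_i2^{-i}>K-1. \tag{1}$$

At rate $2^{-\tau}\le R<2^{1-\tau}$, this gives an asymptotic radius of $\rho_{\rm ASD}(R)N$ bit erasures, where

$$\rho_{\rm ASD}(R)=\tau+1-2^\tau R. \tag{2}$$

See [1, Theorem 1] for $\tau\le2$ and [2, Theorem 2] in general. Their optimization is over multiplicity assignments, and it leaves open what other decoders can do. Since Gaussian elimination finds all codewords consistent with the unerased bits, this is a question about list size alone. Equivalently, it asks for the dimension of a generalized subspace subcode [5], [6].

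The closest earlier limitation is due to Guruswami and Rudra [7]. They used polynomials with values in a subfield to show that the number of candidates per symbol allowed by [3] cannot be increased. In their example, all symbols have the same number of candidates. Hu [8] recently gave fast decoders for partially erased symbols, with list size bounds under conditions that imply (1). For symbol errors, RS codes over prime fields can now be list decoded up to capacity [9], whereas in characteristic two the Johnson radius is tight at certain rates [10], [11]. We know of no earlier polynomial list size bound for bit erasures that holds for all codes and bases at a constant rate gap outside (1).

In this paper, we first find the worst-case decoding region over the binary erasure channel (BEC), for a bounded number of erasures per symbol and quasi-polynomial lists. Its threshold exceeds $\eta$ whenever the damaged symbols do not all lose the same number of bits. We then find the worst-case radius for polynomial lists at every rate, with no restriction on the pattern. A further example shows that, for a range of rates below $1/2$, lists of unbounded size appear strictly inside this radius. Finally, we extend the radius to coded modulation. The examples with superpolynomial lists adapt the idea of [7]. The main work is to prove that no code or basis has a smaller region or radius than these examples. Particular codes and bases may do better, and we do not treat the binary symmetric channel.

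## II. Decoding Region of RS Codes over BEC

Let $\Gamma\subseteq GF(2^m)$ have $N\ge2$ elements, and let $1\le K\le N$. A generalized RS (GRS) code consists of the words $(\lambda_xf(x))_{x\in\Gamma}$ with $\deg f<K$, for fixed nonzero multipliers $\lambda_x$. This class includes ordinary and shortened RS codes. Each symbol is expanded in a binary basis, which may depend on the position.

Following [1], the *type* $t_x$ of position $x$ is its number of erased bits. Write $e=\sum_xt_x$ and $\Gamma_i=\{x:t_x\le i\}$. Let $U_x$ be $\lambda_x^{-1}$ times the binary span of the erased basis elements at $x$. The messages consistent with the received word form a coset of

$$V=\{f:\ \deg f<K,\ f(x)\in U_x\text{ for all }x\in\Gamma\}.$$

Let $D$ be the binary dimension of $V$. The list has size $2^D$ and can be written out in time $2^D\,\mathrm{poly}(N,m)$. Our upper bounds on $D$ hold for all $m$, $\Gamma$, multipliers and bases. Logarithms are to base 2.

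The quantity that replaces $\eta$ is

$$\eta^*=\min_{\tau\ge1}\eta_\tau,\qquad \eta_\tau=\sum_{i<\tau}a_i+2^{-\tau}\sum_{i\ge\tau}a_i. \tag{3}$$

Comparing terms shows that $\eta^*\ge\eta$, with equality exactly when at most one nonzero type occurs.

We begin with the example. It uses subfield-valued polynomials as in [7], with the digits of the exponents spread apart to lower the degree.

**Lemma 1.** *Fix an integer $\tau\ge1$ and reals $\beta\in(0,1]$ and $\delta>0$, and put $Q=2^\tau$. There is $\gamma>0$ such that the following holds for all large $n$, with $q=Q^n$ and $N=\lceil q/\beta\rceil$. Some shortened RS code of length $N$ over $GF(q^2)$ has*

$$K\le\big(1-\beta(1-2^{-\tau})+\delta\big)N,$$

*and, in one basis common to all symbols, erasing the first $\tau$ bits of $q$ suitable symbols gives $D\ge N^\gamma$.*

*Proof.* Choose $\Gamma$ of size $N$ with $GF(q)\subseteq\Gamma\subseteq GF(q^2)$. For $0\le d\le q-2$, the checks

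$$\sum_{x\in\Gamma}y_xx^i=0,\qquad 0\le i<q-1-d, \tag{4}$$

define a shortened RS code with $K=N-q+1+d$. We have $\sum_{x\in GF(q)}x^i=0$ for $0\le i\le q-2$. Hence the values on $GF(q)$ of any polynomial of degree at most $d$, padded with zeros, form a codeword.

Fix $s\ge2$ with $Q^{-1}/(1-Q^{-s})\le Q^{-1}+\delta/2$. Let $E$ be the set of integers $\sum_{i\in I}Q^i$, where $I\subseteq\{0,\dots,n-1\}$ and distinct elements of $I$ are at cyclic distance at least $s$ modulo $n$. Then $|E|\ge2^{\lfloor n/s\rfloor}$, and

$$d:=\max E\le\frac{q/Q}{1-Q^{-s}}\le\frac{2q}{3}.$$

With this $d$, the code (4) satisfies the stated bound on $K$ for large $n$.

Consider the $GF(q)$-span of the functions $x^\ell$, $\ell\in E$, on $GF(q)$. It has dimension $|E|$. It is closed under $g\mapsto g^Q$, which shifts the digits of each exponent cyclically. Let $\mathrm{Tr}$ be the trace from $GF(q)$ to $GF(Q)$, and let $\{b_i\}$, $\{b_i'\}$ be dual bases. The identity $g=\sum_ib_i'\,\mathrm{Tr}(b_ig)$ shows that the space is spanned by its $GF(Q)$-valued members. So at least $|E|$ of these are linearly independent.

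Take a binary basis of $GF(q^2)$ whose first $\tau$ elements span $GF(Q)$, and erase those bits at every $x\in GF(q)$. Then $D\ge2^{\lfloor n/s\rfloor}\ge N^\gamma$ for a fixed $\gamma>0$. ∎

The same example can be realized by an ordinary RS code, with all $\lambda_x=1$ and a single basis, at the cost of a larger field. Let $\theta$ have degree $NK$ over $GF(q^2)$, and evaluate at the points $z_x=1/(x-\theta)$. The polynomial $Y^{K-1}f(\theta+1/Y)$ takes the value $z_x^{K-1}f(x)$ at $z_x$. The elements $z_x^{K-1}$ are linearly independent over $GF(q^2)$, since clearing denominators in a nontrivial relation would give a nonzero polynomial of degree below $NK$ with root $\theta$. Hence the spaces $z_x^{K-1}U_x$ form a direct sum, and one binary basis contains a basis of each. Here $m=O(N^2\log N)$, so the list is still superpolynomial in the number of transmitted bits.

We now turn to upper bounds on $D$. In Lemmas 2–5, we fix an integer $T\ge1$ and $\delta\in(0,1)$, and assume that all types are at most $T$. Put $L=\delta N/2^T$. We assume $L\ge1$, since otherwise $D\le TN$ is bounded in terms of $T$ and $\delta$.

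Let $\mathbf f=(f_1,\dots,f_D)$ be a binary basis of $V$, and let $\mu_{x,1},\dots,\mu_{x,t_x}$ be a binary basis of $U_x$. Then

$$\mathbf f(x)=\sum_{l=1}^{t_x}\mu_{x,l}\,w_{x,l},\qquad w_{x,l}\in GF(2)^D. \tag{5}$$

The vectors $w_{x,l}$ together span $GF(2)^D$, because no nonzero member of $V$ vanishes on all of $\Gamma$.

Let $\mathbb F$ be the algebraic closure of $GF(2^m)$. For $v\in\mathbb F[X]^D$, let $\deg v$ be the largest degree of an entry, and let $v^{[i]}$ be obtained by raising each entry to the power $2^i$. Write $\langle\cdot,\cdot\rangle$ for the dot product and $\operatorname{ord}_x$ for the order of vanishing at $x$. Define the *depth* of $v$ at $x$ by

$$\operatorname{dep}_x v=\min_l\ \operatorname{ord}_x\langle w_{x,l},v\rangle,$$

with $\operatorname{dep}_xv=\infty$ if $t_x=0$. Since the $w_{x,l}$ are binary, $\operatorname{dep}_xv^{[i]}=2^i\operatorname{dep}_xv$.

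Every $v$ can be written uniquely as

$$v=v_0^{[1]}+Xv_1^{[1]},\qquad v_0,v_1\in\mathbb F[X]^D. \tag{6}$$

This splitting is the Cartier operator. Couvreur [12] used it to bound the dimension of subfield subcodes from below. We use it to bound $D$ from above.

**Lemma 2.** *Let $x\in\Gamma$, and let $M$ and $\Delta$ be positive integers.*

*(a) $\operatorname{ord}_x\langle\mathbf f^{[i]},v\rangle\ge\min\{2^i,\operatorname{dep}_xv\}$ for all $i\ge0$.*

*(b) If $\langle\mathbf f^{[i]},v\rangle$ vanishes at $x$ for $0\le i<t_x$, then $\operatorname{dep}_xv\ge1$. The same holds if $\langle\mathbf f,v^{[n]}\rangle$ vanishes at $x$ for $T$ consecutive values of $n$.*

*(c) In (6), $\deg v<2\Delta$ if and only if both $v_j$ have degree below $\Delta$. Also, $\operatorname{dep}_xv\ge2M$ if and only if both $v_j$ have depth at least $M$ at $x$.*

*Proof.* By (5), $\mathbf f^{[i]}\equiv\sum_l\mu_{x,l}^{2^i}w_{x,l}$ modulo $(X-x)^{2^i}$. This gives (a).

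For (b), put $\zeta_l=\langle w_{x,l},v(x)\rangle$. The first hypothesis says that $\sum_l\mu_{x,l}^{2^i}\zeta_l=0$ for $0\le i<t_x$. The square matrix $(\mu_{x,l}^{2^i})$ is nonsingular, since otherwise a nonzero polynomial $\sum_{i<t_x}b_iY^{2^i}$ would vanish on all $2^{t_x}$ elements of $U_x$. So every $\zeta_l$ is zero.

Under the second hypothesis, let $n_0$ be the largest of the $T$ values. Raising the equation for $n=n_0-i$ to the power $2^i$ gives $\sum_l\mu_{x,l}^{2^i}\zeta_l^{2^{n_0}}=0$, and the same argument applies.

In (c), the degree statement holds because (6) separates even and odd powers. For binary $w$, we have $\langle w,v\rangle=\langle w,v_0\rangle^2+X\langle w,v_1\rangle^2$. By uniqueness of this splitting, $(X-x)^{2M}$ divides the left side exactly when $(X-x)^M$ divides both $\langle w,v_j\rangle$. ∎

For $A\subseteq\Gamma$, let $\mathcal M_A(\Delta)$ be the $\mathbb F$-space of vectors of degree below $\Delta$ that have positive depth at every point of $A$. Define

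$$G(A)=\max_{1\le\Delta\le L}\ \frac1\Delta\dim\frac{\mathcal M_A(\Delta)}{\mathcal M_\Gamma(\Delta)},$$

where $\Delta$ ranges over integers. Clearly $G(\Gamma)=0$. Note also that positive depth on all of $\Gamma$ amounts to at most $TN$ linear conditions.

**Lemma 3.** *If $A\subseteq\Gamma_0$, then $D\le G(A)$. If $B\subseteq\Gamma$ and $|B|\ge K+\delta N$, then $G(B)=0$.*

*Proof.* For $A\subseteq\Gamma_0$, we have $\mathcal M_A(1)=\mathbb F^D$. We also have $\mathcal M_\Gamma(1)=0$, since the $w_{x,l}$ span. This proves the first claim.

Now let $v\in\mathcal M_B(\Delta)$ with $\Delta\le L$. For $0\le n<T$, the polynomial $\langle\mathbf f,v^{[n]}\rangle$ has degree below $K+2^TL\le|B|$ and vanishes on $B$ by Lemma 2(a). It is therefore zero, and Lemma 2(b) gives $v\in\mathcal M_\Gamma(\Delta)$. ∎

The next lemma is the main step. We apply (6) repeatedly, halving the degree each time. A count of zeros shows that positive depth survives each halving at the symbols of low type, so only the symbols of high type cause a loss.

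**Lemma 4.** *Let $A\subseteq\Gamma$ and let $\sigma\ge1$ be an integer with*

$$|A|+2^{-\sigma}(N-|A|)\ge K+\delta N. \tag{7}$$

*Then*

$$G(A)\le2^\sigma\Big(\frac{T2^T}{\delta}+G(\Gamma_\sigma)\log N\Big).$$

*Proof.* Fix an integer $1\le\Delta\le L$. For $M$ a power of two, let $\mathcal P_M$ be the space of vectors of degree below $M\Delta$ with depth at least $M$ on $A$. Put

$$\mathcal P'_M=\mathcal P_M\cap\mathcal M_\Gamma(M\Delta),\qquad r_M=\dim\mathcal P_M-\dim\mathcal P'_M .$$

We must bound $r_1/\Delta$. We have $r_M\le TN$, and Lemma 2(c) gives $\dim\mathcal P_{2M}=2\dim\mathcal P_M$.

The map $v\mapsto v^{[\sigma]}$ sends $\mathcal P_1$ into $\mathcal P_{2^\sigma}$, and the preimage of $\mathcal P'_{2^\sigma}$ is $\mathcal P'_1$. This map is semilinear with respect to an automorphism of $\mathbb F$. Hence

$$r_1\le r_{2^\sigma}. \tag{8}$$

Now suppose $2^\sigma\le M\le L/\Delta$. Let $v\in\mathcal P'_{2M}$ and $1\le i\le\sigma$. By Lemma 2(a), the polynomial $\langle\mathbf f^{[i]},v\rangle$ vanishes to order at least $2^i$ on $A$ and at least 1 on $\Gamma\setminus A$. By (7), these orders add up to

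$$2^i|A|+N-|A|\ge2^i(K+\delta N)\ge2^iK+2M\Delta,$$

which exceeds its degree. Thus

$$0=\langle\mathbf f^{[i]},v\rangle=\langle\mathbf f^{[i-1]},v_0\rangle^2+X\langle\mathbf f^{[i-1]},v_1\rangle^2 .$$

Separating even and odd powers gives $\langle\mathbf f^{[i-1]},v_j\rangle=0$ for $j=0,1$ and $1\le i\le\sigma$. By Lemma 2(b) and (c), both $v_j$ lie in $\mathcal P_M\cap\mathcal M_{\Gamma_\sigma}(M\Delta)$.

The quotient of this last space by $\mathcal P'_M$ embeds in $\mathcal M_{\Gamma_\sigma}(M\Delta)/\mathcal M_\Gamma(M\Delta)$. Since $M\Delta\le L$, we obtain

$$\dim\mathcal P'_{2M}\le2\dim\mathcal P'_M+2M\Delta\,G(\Gamma_\sigma),$$

and therefore

$$\frac{r_M}{M\Delta}\le\frac{r_{2M}}{2M\Delta}+G(\Gamma_\sigma). \tag{9}$$

Start at $M=2^\sigma$ and apply (9) until $M\Delta>L$. This takes at most $\log N$ steps, possibly none. At the end, $r_M/(M\Delta)\le TN/L=T2^T/\delta$. Together with (8), this proves the lemma. ∎

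**Theorem 1.** *Fix an integer $T\ge1$ and $\delta\in(0,1)$.*

*(i) There is $C=C(T,\delta)$ such that the following holds for every GRS code over $GF(2^m)$ and all bases. If all types are at most $T$, exactly $j\ge1$ distinct nonzero types occur, and $K\le\eta^*-\delta N$, then*

$$D\le C(\log N)^{j-1}.$$

*(ii) Let $\alpha_0,\dots,\alpha_T\ge0$ sum to 1, with $\alpha_0<1$. There are $\gamma>0$ and arbitrarily long shortened RS codes, each with a single basis and a pattern of types at most $T$, such that*

$$a_i=\alpha_iN+O(1),\qquad K\le\eta^*+\delta N,\qquad D\ge N^\gamma .$$

*Proof.* (i) Let $\tau_1<\dots<\tau_j$ be the nonzero types that occur, and put $\tau_0=0$. For $A=\Gamma_{\tau_{i-1}}$ and $\sigma=\tau_i$, the left side of (7) equals $\eta_{\tau_i}$, so Lemma 4 applies. Starting from $G(\Gamma_{\tau_j})=G(\Gamma)=0$, we get $G(\Gamma_{\tau_{j-1}})=O(1)$. Each further application costs a factor $O(\log N)$. By Lemma 3, $D\le G(\Gamma_0)=O((\log N)^{j-1})$.

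(ii) Choose $\tau$ to maximize $(1-2^{-\tau})\sum_{i\ge\tau}\alpha_i$, and put $\beta=\sum_{i\ge\tau}\alpha_i>0$. Apply Lemma 1 with $\delta/2$. Then erase further bits, so that the $q$ damaged symbols have the types $i\ge\tau$ and the others have the types $i<\tau$, in the required proportions. This cannot decrease $D$. Finally, $\eta^*=(1-\beta(1-2^{-\tau}))N+O(1)$. ∎

The region can be larger than that of ASD even at high rates. For instance, suppose that a tenth of the symbols lose one bit and another tenth lose eight bits. Then $\eta\approx0.85N$, while $\eta^*=0.9N$. Since $j=2$, the list is polynomial at every fixed rate below $0.9$.

## III. Bit-Level Decoding Radius of RS Codes over BEC

We now restrict only the total number $e$ of erased bits. Many types may occur, so Theorem 1 does not by itself give polynomial lists. The following lemma handles all the high types at once, so that Lemma 4 is needed only once.

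Its proof uses the proportional multiplicities of [1], except that the symbols of a set $B$ are treated as if they were unerased. The interpolation polynomial is linearized, as in [8].

**Lemma 5.** *Under the standing assumptions of Lemmas 2–4, suppose that $B\subseteq\Gamma$ satisfies*

$$|B|+\sum_{x\notin B}2^{-t_x}\ge K+\delta N. \tag{10}$$

*Then $G(B)$ is bounded in terms of $T$ and $\delta$.*

*Proof.* Choose an integer $c\ge T$ with $2^c\delta>c+1$. Put $t'_x=0$ for $x\in B$ and $t'_x=t_x$ otherwise. Assign the multiplicity $M_x=2^{c-t'_x}$ to position $x$. By (10), the score $S=\sum_xM_x$ satisfies

$$S>2^cK+(c+1)N. \tag{11}$$

We seek a nonzero polynomial

$$H(X,Y)=\sum_{i=0}^{c-1}H_i(X)Y^{2^i},\qquad\deg H_i<S-N-2^iK,$$

subject to the following conditions at each $x\in\Gamma$:

1. $\operatorname{ord}_xH_i\ge M_x-2^i$ for $0\le i<c-t'_x$;
2. if $x\notin B$, then $\operatorname{ord}_xH(X,\mu_{x,l})\ge M_x$ for $1\le l\le t_x$.

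The number of linear conditions at $x$ is

$$\sum_{i<c-t'_x}(M_x-2^i)+t'_xM_x=(c-1)M_x+1.$$

There are $c(S-N)-(2^c-1)K$ unknowns. By (11), this exceeds the total of $(c-1)S+N$ conditions, so $H$ exists.

Condition 1 implies that $\operatorname{ord}_x(H_ig^{2^i})\ge M_x$ for every $i<c$ and every polynomial $g$ with $g(x)=0$. Write $f_a=f_a(x)+(f_a-f_a(x))$. Since $H$ is additive in $Y$, condition 2 then gives

$$\operatorname{ord}_xH(X,f_a(X))\ge M_x\qquad(x\notin B,\ 1\le a\le D). \tag{12}$$

Fix $\Delta\le L$. If $\Delta>N/2^{c+T}$, then $\mathcal M_B(\Delta)/\mathcal M_\Gamma(\Delta)$ has dimension at most $TN<T2^{c+T}\Delta$. So assume that $h=\lfloor\log(N/\Delta)\rfloor\ge c+T$.

For $v\in\mathcal M_B(\Delta)$, put $p_n=\langle\mathbf f,v^{[n]}\rangle$. Let $H(X,\mathbf f)$ be the vector with entries $H(X,f_a(X))$. For $c\le n\le h$, consider

$$\Phi_n=\sum_{i<c}H_i\,p_{n-i}^{2^i}=\langle H(X,\mathbf f),v^{[n]}\rangle .$$

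At $x\in B$, every $p_{n-i}$ vanishes by Lemma 2(a), so the first expression has order at least $M_x$. At $x\notin B$, the second has order at least $M_x$ by (12). Since $\deg\Phi_n<S-N+2^n\Delta\le S$, we conclude that $\Phi_n=0$.

Let $i_0$ be the least index with $H_{i_0}\ne0$, and choose $\xi\in\mathbb F$ with $H_{i_0}(\xi)\ne0$. Put $Z=2^{c+T+1}\Delta$, and require that

$$\operatorname{ord}_\xi p_n\ge2^nZ \tag{13}$$

for $0\le n<c$. Each Taylor coefficient of $p_n$ is the $2^n$-th power of a linear functional of $v$. These requirements therefore define a subspace of codimension at most $2^cZ$ in $\mathcal M_B(\Delta)$.

Let $v$ lie in this subspace. For $c\le n\le h-c$, the identity $\Phi_{n+i_0}=0$ reads

$$H_{i_0}\,p_n^{2^{i_0}}=\sum_{i_0<i<c}H_i\,p_{n+i_0-i}^{2^i}.$$

If (13) holds for all smaller indices, the right side has order at least $2^{n+i_0}Z$ at $\xi$. By induction, (13) holds for all $n\le h-c$.

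For the $T$ indices $h-c-T<n\le h-c$, we have

$$2^nZ\ge2^{h+2}\Delta>2N>\deg p_n .$$

So $p_n=0$ for these indices, and $v\in\mathcal M_\Gamma(\Delta)$ by Lemma 2(b). Combining the two cases for $\Delta$ gives $G(B)\le2^{2c+T+1}$. ∎

**Theorem 2.** *Fix $R\in(0,1)$ and $\delta>0$. Let $\tau$ be the integer with $2^{-\tau}\le R<2^{1-\tau}$, and put*

$$\rho(R)=\frac{\tau(1-R)}{1-2^{-\tau}} .$$

*(i) There is $C=C(R,\delta)$ such that, for every GRS code over $GF(2^m)$ with $K\le RN$ and all bases, every pattern of at most $(\rho(R)-\delta)N$ bit erasures leaves at most $N^C$ codewords. They can be listed in time polynomial in $N$ and $m$.*

*(ii) There are $\gamma>0$ and arbitrarily long shortened RS codes with $K\le(R+\delta)N$, each with a single basis, for which some pattern of at most $\rho(R)N$ bit erasures leaves at least $2^{N^\gamma}$ codewords.*

*Proof.* (i) Put $\sigma=\tau-1$. Since $R<2^{-\sigma}$, we can choose an integer $T\ge2\tau$ so large that

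$$\delta'=\min\Big\{\frac{\delta}{2\tau},\ 2^{-\sigma}\Big(1-\frac\tau T\Big)-R\Big\}>0 .$$

We have $e\le\rho(R)N\le\tau N$, so at most $\tau N/T$ symbols have type above $T$. Puncture them, which can only enlarge $V$. The remaining length $N'$ satisfies

$$2^{-\sigma}N'\ge K+\delta'N'. \tag{14}$$

We apply the lemmas to the punctured code, with parameters $T$ and $\delta'$.

Let $\kappa=(1-2^{-\tau})/\tau$, so that $\kappa\ge1/(2\tau)$ and $\kappa\rho(R)=1-R$. The function $(1-2^{-t})/t$ is decreasing, so $2^{-t}\ge1-\kappa t$ for $t\ge\tau$. Also $0\ge1-\kappa t$ for $t>T$. Summing over all $N$ original positions gives

$$|\Gamma_\sigma|+\sum_{\tau\le t_x\le T}2^{-t_x}\ \ge\ N-\kappa e\ \ge\ (R+\kappa\delta)N\ \ge\ K+\delta'N'.$$

By Lemma 5, $G(\Gamma_\sigma)=O(1)$. If $\sigma=0$, Lemma 3 gives $D=O(1)$. If $\sigma\ge1$, then (14) is condition (7) for $A=\emptyset$, and Lemmas 3 and 4 give $D\le G(\emptyset)=O(\log N)$.

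(ii) Apply Lemma 1 with $\beta=(1-R)/(1-2^{-\tau})\le1$. The pattern has $\tau q\le\tau\beta N=\rho(R)N$ erasures. ∎

**Corollary 1.** *As an asymptotic guarantee of polynomial list size for all GRS codes and bases, the ASD radius is optimal if and only if $R\ge1/2$ or $R$ is a power of $1/2$. The ratio $\rho(R)/\rho_{\rm ASD}(R)$ is always below $4/3$, and it tends to $4/3$ as $R$ increases to $1/2$.*

*Proof.* From (2),

$$\rho(R)-\rho_{\rm ASD}(R)=(2^\tau R-1)\Big(1-\frac{\tau}{2^\tau-1}\Big).$$

This vanishes exactly when $\tau=1$ or $R=2^{-\tau}$. For $\tau\ge2$, the ratio increases on $[2^{-\tau},2^{1-\tau})$ toward $\frac{\tau}{\tau-1}\cdot\frac{2^\tau-2}{2^\tau-1}$. This limit is $4/3$ for $\tau=2$, is $9/7$ for $\tau=3$, and is below $\tau/(\tau-1)\le4/3$ for $\tau\ge4$. ∎

Unlike $\rho_{\rm ASD}$, the true radius is discontinuous. It jumps at every power of $1/2$, and the jumps approach one bit per symbol at low rates.

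At a constant rate gap inside (1), the list has constant size, by Lemmas 3 and 5 with $A=B=\emptyset$. The next theorem shows that, just below a jump, much of the gain over ASD is available with constant lists, but not all of it.

**Theorem 3.** *Let $\tau\ge2$, $Q=2^\tau$ and $1/Q\le R<2/Q$. Put*

$$\rho_0(R)=\Big(\tau+\frac2Q\Big)(1-R),\qquad \rho_1(R)=\frac{\tau-Q^{-1}}{1-Q^{-1}-Q^{-2}}\,(1-R).$$

*(i) Fix $\delta>0$. For every GRS code over $GF(2^m)$ with $K\le RN$ and all bases, every pattern of at most $(\rho_0(R)-\delta)N$ bit erasures leaves a list whose size is bounded in terms of $R$ and $\delta$.*

*(ii) If $R\ge Q^{-1}+Q^{-2}$, there is a sequence of shortened RS codes, each with a single basis and an erasure pattern, such that $N\to\infty$, $K/N\to R$, $e/N\to\rho_1(R)$, and the list has size $\Omega(N)$. Moreover, $\rho_1(R)<\rho(R)$.*

*Proof.* (i) Since $2/Q\le\tau/(Q-1)$, we have $\rho_0\le\rho$. Choose $\sigma$, $T$ and $\delta'$ and puncture as in the proof of Theorem 2, so that (14) holds.

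Let $\phi(t)=1-2^{-t}$ for $t\le T$ and $\phi(t)=1$ for $t>T$. Put $\nu=\tau-2+2/Q>0$. Every integer $t\ge0$ satisfies $t\ge2\phi(t)$. Every $t\ge\tau$ satisfies $t\ge2\phi(t)+\nu$: equality holds at $t=\tau$, the function $t-2\phi(t)$ increases up to $T$, and $T\ge2\tau\ge2+\nu$. With $\eta'=\sum_{t_x\le T}2^{-t_x}$, summation gives

$$2(N-\eta')+\nu(N-|\Gamma_\sigma|)\le e\le(2+\nu)(1-R)N-\delta N .$$

Hence at least one of $\eta'$ and $|\Gamma_\sigma|$ is at least $RN+\delta N/(2+\nu)\ge K+\delta'N'$.

In the first case, Lemma 5 with $B=\emptyset$ gives $G(\emptyset)=O(1)$. In the second, $G(\Gamma_\sigma)=0$ by Lemma 3, and Lemma 4 with (14) again gives $G(\emptyset)=O(1)$. In both cases $D=O(1)$ by Lemma 3.

(ii) Let $q=Q^n$ with $n$ large, and write $\mathrm{Tr}(X)=\sum_{i<n}X^{Q^i}$. For $b\in GF(q)$, define

$$g_b(X)=\mathrm{Tr}(X)\,\mathrm{Tr}(b^2X)+\mathrm{Tr}(bX)^2+\mathrm{Tr}(bX).$$

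The diagonal terms $b^{2Q^i}X^{2Q^i}$ of the product cancel against $\mathrm{Tr}(bX)^2$. Therefore

$$\deg g_b\le d:=q/Q+q/Q^2 .$$

The coefficient of $X$ in $g_b$ is $b$, so these $q$ polynomials are distinct. They take values in $GF(Q)$ on $GF(q)$. At the $q/Q$ points with $\mathrm{Tr}(x)=0$, their values lie in $U=\{y^2+y:y\in GF(Q)\}$, which has binary dimension $\tau-1$.

Put $\beta=(1-R)/(1-Q^{-1}-Q^{-2})\le1$, and use the code (4) with this $d$ and $N=\lceil q/\beta\rceil$. Choose a basis whose first $\tau-1$ elements span $U$ and whose first $\tau$ elements span $GF(Q)$. At $x\in GF(q)$, erase the first $\tau-1$ bits if $\mathrm{Tr}(x)=0$, and the first $\tau$ bits otherwise.

All $q$ padded words $g_b$ agree with the zero word on the unerased bits. We have $e=(\tau-Q^{-1})q$ and $N-K=(1-Q^{-1}-Q^{-2})q-1$, which gives the stated limits. Finally, $\rho_1<\rho$ reduces to $\tau<Q-1$, which holds for $\tau\ge2$. ∎

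Thus, at the rates covered by part (ii), the bound $D=O(\log N)$ in Theorem 2 has the right order for small $\delta$. For $5/16\le R<1/2$, the worst-case radius for constant lists lies between $\frac52(N-K)$ and $\frac{28}{11}(N-K)$, which differ by less than 2%. The radius for polynomial lists is $\frac83(N-K)$.

At $R=Q^{-1}+Q^{-2}$, we have $\rho_1=\rho_{\rm ASD}$. So ASD is optimal there for constant lists, although it is not optimal for polynomial lists. Table I gives some values.

**Table I.** Asymptotic worst-case radii, in erased bits per code symbol.

| $R$ | ASD [1], [2] | Constant lists | Polynomial lists |
|---|---|---|---|
| 0.75 | 0.5 | 0.5 | 0.5 |
| 0.50 | 1 | 1 | 1 |
| 0.49 | 1.04 | between 1.275 and 1.299 | 1.36 |
| 0.40 | 1.4 | between 1.5 and 1.528 | 1.6 |
| 5/16 | 7/4 | 7/4 | 11/6 |
| 0.25 | 2 | 2 | 2 |
| 0.24 | 2.08 | between 2.47 and 2.543 | 2.606 |

## IV. Decoding Radius of RS Coded Modulation over Erasure Channels

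We finally consider the modulation model of [1, Section IV]. Here $u$ divides $m$, the bits of each symbol are sent in groups of $u$, and an erasure event removes one whole group. For $R\ge2^{-u}+1/N$, Jiang and Narayanan obtain an ASD radius of $(N-K+1)/(1-2^{-u})$ events.

**Theorem 4.** *Fix an integer $u\ge1$, a rate $R\in(0,1)$ and $\delta>0$. Let $\tau$ be the least positive multiple of $u$ with $2^{-\tau}\le R$, and put*

$$\rho^{(u)}(R)=\frac{\tau(1-R)}{u(1-2^{-\tau})}.$$

*Then both parts of Theorem 2 hold for fields with $u\mid m$, with erasure events in place of bit erasures and $\rho^{(u)}$ in place of $\rho$. The constants may also depend on $u$.*

*Proof.* The proof of Theorem 2(i) uses only two facts about the integers $0\le\sigma<\tau$. The first is that $2^{-\tau}\le R<2^{-\sigma}$. The second is that no symbol has type strictly between $\sigma$ and $\tau$. Both hold here with $\sigma=\tau-u$, since every type is a multiple of $u$. That proof therefore applies to all patterns of at most $(u\rho^{(u)}(R)-u\delta)N$ erased bits.

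For part (ii), apply Lemma 1 with $\beta=(1-R)/(1-2^{-\tau})$. The field degree $m=2n\tau$ is a multiple of $u$, and the first $\tau$ bits of a symbol form $\tau/u$ whole groups. ∎

For $R\ge2^{-u}$ we have $\tau=u$. So the radius of [1, Theorem 3] is asymptotically optimal, in the worst case over codes and bases, throughout the range in which it is stated.

## V. Conclusion

We have determined the asymptotic bit erasure radius for polynomial lists, in the worst case over GRS codes over $GF(2^m)$ and their bases. It equals the ASD radius at rates of at least $1/2$ and at powers of $1/2$. At every other rate it is larger, by a factor below $4/3$. For a bounded number of erasures per symbol, we have also determined the whole decoding region for quasi-polynomial lists. It remains open whether the lists are polynomial throughout this region when three or more nonzero types occur. The exact radius for constant lists is also open at most rates below $1/2$.

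## References

[1] J. Jiang and K. R. Narayanan, "Performance analysis of algebraic soft decoding of Reed-Solomon codes over binary symmetric and erasure channels," in *Proc. IEEE ISIT*, 2005. arXiv:cs/0506072.

[2] J. Jiang and K. R. Narayanan, "Algebraic soft-decision decoding of Reed-Solomon codes using bit-level soft information," *IEEE Trans. Inf. Theory*, vol. 54, 2008. arXiv:cs/0611090.

[3] V. Guruswami and M. Sudan, "Improved decoding of Reed-Solomon and algebraic-geometry codes," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[4] R. Koetter and A. Vardy, "Algebraic soft-decision decoding of Reed-Solomon codes," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[5] M. Hattori, R. J. McEliece and G. Solomon, "Subspace subcodes of Reed-Solomon codes," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[6] T. P. Berger, C. T. Gueye and J. B. Klamti, "Generalized subspace subcodes with application in cryptology," arXiv:1704.07882, 2017.

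[7] V. Guruswami and A. Rudra, "Limits to list decoding Reed-Solomon codes," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[8] M. Hu, "Exact Reed-Solomon completion from partial-bit observations," arXiv:2612.20690, 2026.

[9] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang and K. Z. Zheng, "Algorithmic list decoding of Reed-Solomon codes up to capacity," arXiv:2609.08005, 2026.

[10] O. Alrabiah, R. Goyal and V. Guruswami, "Combinatorial limitations of list-decoding Reed-Solomon codes," arXiv:2611.07607, 2026.

[11] M. Zhu, "Superpolynomial lists for Reed-Solomon codes over binary extension fields," arXiv:2610.15815, 2026.

[12] A. Couvreur, "Codes and the Cartier operator," arXiv:1206.4728, 2012.
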